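# From Actions to Pairs: On the Value of Simultaneous Side-Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

With unrestricted rewards, the worst-case regret under side-observation graphs of independence number α is about √α times the regret with full information. We ask what replaces this law when the rewards come from a structured class, the number of actions is unbounded, and the graph keeps its shape while the actions move between its nodes. The answer depends on which *pairs* of nodes can be observed in the same round. For every directed shape, and every horizon above a polynomial in its size, we determine the worst-case regret over classes with a √T full-information rate. Up to logarithmic factors it is

$$\sqrt{\alpha_2T}+\delta_2^{1/3}T^{2/3}+\kappa_2^{1/4}T^{3/4},$$

where α₂, δ₂ and κ₂ are combinatorial parameters of pairs. We also determine the exponents for every other polynomial growth rate of the class's dimension.

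## 1 Introduction

Mannor and Shamir [14] describe feedback between the bandit and experts settings by a sequence of graphs. Playing an action reveals its own reward and those of its neighbors. For undirected graphs with independence number α, their ELP algorithm has regret $O(\sqrt{\alpha T\log k})$ over $k$ actions, even if the graph changes in every round. This is the experts bound multiplied by √α.

In many problems, $\log k$ is the wrong measure of size. The actions may be vectors in a high-dimensional ball, or Lipschitz policies. With full information such problems are still learnable, because similar actions have similar rewards and small differences are measured with little noise.

Side-observations need not preserve this advantage. Suppose that two similar ads differ slightly in value, while users differ greatly in how much they spend. Observing both ads on the same user cancels the variation between users. Observing each ad on half of the users does not. The independence number cannot express this distinction.

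We therefore ask: **what is a given pattern of side-observations worth when the rewards are structured?**

We fix a directed graph $H$ on $q$ nodes, called the *shape*. In each round the actions are assigned to its nodes, as ads might be assigned to categories that depend on the user. We call a pair of nodes *adjacent* if one of the two observes both, *weak* if only some third node does, and *hidden* if no node does. Our contributions are as follows.

- We bound the regret for every reward class and every shape, with no dependence on the number of actions (Theorem 1).
- For classes whose sequential fat-shattering dimension is at most $\epsilon^{-p}$, with $p\ge2$ and $T\ge q^{p+3}$, we show that the worst-case regret is
$$\tilde\Theta\Big(T\Big[(\alpha_2/T)^{1/p}+(\delta_2/T)^{1/(p+1)}+(\kappa_2/T)^{1/(p+2)}\Big]\Big).\tag{1}$$
The three terms come from adjacent, weak and hidden pairs. For $p<2$ we determine the exponent of $T$ (Theorems 2 and 4).
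- A shape preserves the full-information rate of all symmetric classes, up to logarithms and an additive √T, exactly when all its pairs are adjacent. The price is then $\tilde\Theta(\sqrt{\alpha_2})$ (Theorems 3 and 4). It can be of order √q even when α = 1.
- For Lipschitz policies on $[0,1]^n$ with one-sided feedback, we obtain the optimal exponent $1-1/n$ for $n\ge 2$. This improves the exponent $(n-1/3)/(n+2/3)$ of [6].

### 1.1 Related Work

For unrestricted rewards, the independence number also governs directed graphs [2], and the logarithmic factor for undirected graphs was sharpened in [9]. These bounds are vacuous when $\log k\ge T$. Alon et al. [1] classify feedback graphs into the rates $T^{1/2}$, $T^{2/3}$ and $T$. All our graphs have self-loops, so they lie in the first class. Our δ₂ is the analogue for pairs of the fractional weak domination number [7], and Lemma 6 adapts a packing argument from [1]. The condition that all pairs are adjacent was recently shown to characterize √T regret in a different problem, that of switching costs [5].

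Full-information regret for general classes is described by sequential complexities [15]. The price of bandit feedback for classification was studied in [8]. The closest work is that of Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [6], who show that chaining helps under one-sided feedback. They also suggest that it may fail under bandit feedback, based on a lower bound of Gerchinovitz and Lattimore [10]. We borrow from [10] the idea of masking small differences with shared noise. Changing partitions into cliques appear in the lower bound of [9].

Our upper bound uses the information-theoretic analysis of posterior sampling [16], its version for graphs [12], and its transfer to adversarial problems by minimax duality [4]. Chaining of mutual information appears in [3]. Our partitions are an online counterpart of the good sets of Malliaris and Shelah [13].

## 2 Problem Setting

Let $H$ be a directed graph on $[q]$ with all self-loops and independence number α. Its nodes are called *types*. Let $F\subset[-1,1]^k$ be a known finite class of reward functions on the actions $[k]$. No bound depends on $k$ or $|F|$. We assume $T\ge2$.

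An oblivious adversary chooses $g_1,\dots,g_T\in F$ and surjections $\tau_1,\dots,\tau_T:[k]\to[q]$. In round $t$ the learner is shown $\tau_t$ and plays $i_t$. It then observes the exact value $g_t(i)$ for every $i$ with $\tau_t(i_t)\to\tau_t(i)$ in $H$. We write $R(H,F,T)$ for the minimax value of
$$\mathbb E\Big[\max_i\sum_tg_t(i)-\sum_tg_t(i_t)\Big],$$
and $R_{\rm full}(F,T)$ for its value when all rewards are observed.

**Reward classes.** The sequential fat-shattering dimension $d_\epsilon(A)$ of a set $A$ of actions is defined recursively. The empty set has dimension $-1$, and a nonempty set has dimension at least $0$. For $d\ge0$, we have $d_\epsilon(A)\ge d+1$ if, for some $g\in F$ and some real $s$, both
$$A\cap\{g\le s\}\quad\text{and}\quad A\cap\{g\ge s+\epsilon\}$$
have dimension at least $d$. Put $d_\epsilon=d_\epsilon([k])$.

The dimension is monotone in $A$. If the actions split into $N$ groups on each of which every $g\in F$ varies by less than ε, then $d_\epsilon\le\log_2N$.

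Let $R_p(H,T)$ be the supremum of $R(H,F,T)$ over all $k$ and all $F$ with $d_\epsilon\le\epsilon^{-p}$ for every ε. For symmetric classes ($F=-F$), the case $p=2$ corresponds to full-information regret √T, up to scaling and logarithms. This follows from Theorem 1 and inequality (5) below. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log T$ and constants depending on $p$.

**Pairs.** A pair is an ordered pair $(x,y)$ of types, possibly equal. A type $z$ *sees* the pair if $z\to x$ and $z\to y$. The pair is *adjacent* if $x$ or $y$ sees it, *hidden* if no type sees it, and *weak* otherwise.

- $\alpha_2$ is the greatest length of a list of adjacent pairs in which no member of one pair sees another pair.
- $\delta_2$ is defined by the following linear program over distributions $s$ on types:
$$1/\delta_2=\max_s\ \min_{e\text{ weak}}\ s\{z:z\text{ sees }e\}.\tag{2}$$
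If there are no weak pairs, $\delta_2=0$.
- $\kappa_2$ is the greatest length of a list of hidden pairs $(x_a,y_a)$ such that, for $a'\ne a$, neither $x_{a'}$ nor $y_{a'}$ has an edge to $x_a$. It is zero exactly when there are no hidden pairs.

We have $\kappa_2\le\alpha\le\alpha_2\le q$. The types $x_a$ in the last definition are independent. An independent set gives a list of pairs $(x,x)$. In a list defining α₂, the members that see their own pairs are distinct. The uniform distribution in (2) also shows that $\delta_2\le q$.

## 3 The PLP Algorithm

The game is finite. By the minimax theorem, it suffices to bound the expected regret under every known prior on the adversary's choices. Let $i^*$ be a best action in hindsight, and let $h_t$ be everything seen before the play in round $t$.

The algorithm combines posterior sampling with linear programming. Its exploration rule is that of ELP, applied to weak pairs in place of single actions.

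> **Algorithm 1 (PLP).** Input: a prior and $\gamma\in[0,1/2]$.
>
> Let $s$ solve (2), or be arbitrary if $\delta_2=0$. For $t=1,\dots,T$:
> 1. Compute $P_t(i)=\Pr(i^*=i\mid h_t)$.
> 2. Choose a distribution $s_t$ on actions whose image under $\tau_t$ is $s$.
> 3. Play $i_t\sim\pi_t=(1-\gamma)P_t+\gamma s_t$.

Write $\epsilon_j=2^{-j}$ and $D_j=1+\sum_{l=0}^jd_{\epsilon_l}$. All proofs are in the appendix.

**Theorem 1.** *For every prior and every integer $0\le J\le\log_2T$, the expected regret of PLP, and hence $R(H,F,T)$, is at most*
$$2\gamma T+8\epsilon_JT+C\log^{3/2}T\sum_{j=0}^J\Big(\epsilon_j\sqrt{\alpha_2}+\min\big\{\epsilon_j\sqrt{\delta_2/\gamma},\sqrt\alpha\big\}+\sqrt{\kappa_2}\Big)\sqrt{D_jT}.$$
*Here $C$ is universal, and $\delta_2/\gamma$ is read as $0$ when $\delta_2=0$. If $\gamma=0$, the maps $\tau_t$ need not be surjective.*

The proof approximates $i^*$ by a chain of random actions, one for each scale. Consecutive actions have rewards that typically differ by $O(\epsilon_j)$. If their types are adjacent, posterior sampling observes this difference directly. If they form a weak pair, exploration observes it. If they form a hidden pair, the two rewards must be measured separately, and the factor $\epsilon_j$ is lost.

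### 3.1 Classes of Polynomial Dimension

**Theorem 2.** *For $p\ge2$, the upper bound in (1) holds for $R_p(H,T)$. For $0<p<2$ and fixed $H$, we have $R_p(H,T)=\tilde O(T^\rho)$, with ρ given by the middle column of the following table.*

| Pairs of $H$ | $0<p<2$ | $p\ge2$ |
|---|---|---|
| all adjacent | $1/2$ | $(p-1)/p$ |
| some weak, none hidden | $(p+2)/(p+4)$ | $p/(p+1)$ |
| some hidden | $(p+1)/(p+2)$ | $(p+1)/(p+2)$ |

### 3.2 Shapes in Which All Pairs Are Adjacent

For these shapes, the comparison with full information holds for each class separately.

**Theorem 3.** *If all pairs of $H$ are adjacent and $F=-F$, then*
$$R(H,F,T)\le C\sqrt{\alpha_2}\,\log^3T\,\big(R_{\rm full}(F,T)+\sqrt T\big).$$

## 4 Lower Bound

**Theorem 4.** *Let $T\ge q^{p+3}$. For $p\ge2$, the lower bound in (1) holds for $R_p(H,T)$. For $0<p<2$, we have $R_p(H,T)=\tilde\Omega(T^\rho)$, with ρ as in Theorem 2. These bounds hold even if the whole graph sequence is known in advance.*

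The construction gives each pair in a suitable list its own block of actions and its own noise. In every round, a code divides the block between the two members of the pair. One codeword in one block is slightly favored. The code has high independence, so the learner can detect almost nothing until it has collected a large amount of information about that block.

Replacing $F$ by $F\cup-F$ preserves its dimensions and cannot reduce the regret. Taking $p=2$ therefore shows that $\sqrt{\alpha_2}$ in Theorem 3 is optimal up to logarithms for every shape to which it applies. For every other shape, the worst-case ratio of $R(H,F,T)$ to $R_{\rm full}(F,T)+\sqrt T$ is $\tilde\Omega(T^{1/6})$.

## 5 Examples

In the first three examples, $p=2$ and $T\ge q^5$.

First, let $H$ have $q\ge2$ nodes and only self-loops. Then $\kappa_2=q-1$, and the regret is $\tilde\Theta(q^{1/4}T^{3/4})$. Now let one node observe all the others, with $q\ge3$. Mannor and Shamir point out that such a "super-action" is essentially worthless for unrestricted rewards. Here it gives $\kappa_2=0$ and $\delta_2=1$, so the regret falls to $\tilde\Theta(T^{2/3})$.

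Second, let $H$ be an Erdős–Rényi graph with edge probability $1/2$. With high probability it is not complete and every pair has at least $q/5$ common neighbors. Thus $\kappa_2=0$ and $1\le\delta_2\le5$. The regret is $\tilde\Theta(T^{2/3})$, although $\alpha=O(\log q)$.

Third, consider tournaments, all of which have α = 1. A transitive tournament has $\alpha_2=1$, because the highest member of any two pairs sees both of them. For contrast, take the nodes $(a,\sigma)\in[q/2]\times\{\pm\}$, with edges $(a,+)\to(a,-)$ and
$$(a,\sigma)\to(a',\sigma),\qquad(a',\sigma)\to(a,-\sigma)\qquad\text{for }a<a'.$$
No outside node sees the pair $((a,+),(a,-))$, so $\alpha_2\ge q/2$. The regrets for these two tournaments are $\tilde\Theta(\sqrt T)$ and $\tilde\Theta(\sqrt{qT})$. Mannor and Shamir conjectured that the independence number is the wrong measure for directed graphs. This is false for unrestricted rewards, up to logarithms [2], but it holds in the present setting.

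Finally, consider the one-sided problem of [6]. The learner sees a context in $[0,1]^n$, $n\ge2$, and plays $y\in[0,1]$. It then observes a 1-Lipschitz reward function on $[y,1]$, and it competes with all 1-Lipschitz policies.

Take a finite $1/T$-net of policies as the actions, and round contexts and rewards to precision $1/T$. This changes the regret by $O_n(1)$. The shape is a transitive tournament, and the metric entropy of Lipschitz functions gives $d_\epsilon=O_n(\epsilon^{-n})$ for $\epsilon>2/T$. Theorem 1 with $\gamma=0$ and $\epsilon_J\asymp T^{-1/n}$ gives regret $\tilde O_n(T^{1-1/n})$. This matches the $\Omega(T^{1-1/n})$ lower bound for full information [11].

## 6 Discussion

For structured rewards and changing graphs, the value of side-observations is determined by which rewards can be observed together. Graphs that all have √T regret in the unrestricted problem separate into three classes with different exponents.

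The upper bounds rely on minimax duality and do not give an efficient algorithm, whereas the weaker bound of [6] does. The lower bounds concern the worst class of a given dimension, and they allow the graph to change in every round. For $p<2$ we have determined the exponents but not the sharp dependence on $H$. We have also assumed exact observations, while [14] allows noisy ones.

## A Proofs

### A.1 Proof of Theorem 1

We use four lemmas. The first two control the probability of an observation. The third constructs partitions of the actions, and the fourth shows that their cells approximate $i^*$.

Given $h_t$, the play $i_t$ is independent of $(i^*,g_t)$. Let $\omega_t(u)$ be the conditional probability that it reveals action $u$, and $\omega_t(u,v)$ the conditional probability that it reveals both $u$ and $v$. We classify a pair of actions according to its types in the current round.

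**Lemma 1.** *Let $u,v$ be random actions, each with law $P_t$ given $h_t$. For every $\theta>0$,*
$$\Pr(\omega_t(u)\le\theta)\le4\alpha\theta,\qquad \Pr((u,v)\text{ adjacent},\ \omega_t(u,v)\le\theta)\le8\alpha_2\theta,$$
$$\Pr((u,v)\text{ weak},\ \omega_t(u,v)\le\theta)\le\delta_2\theta/\gamma,\qquad \Pr((u,v)\text{ hidden},\ \omega_t(u)\le\theta)\le8\kappa_2\theta.$$

*Proof.* Let μ be a finite measure on the nodes of a directed graph with self-loops and independence number $a$. Let $B$ consist of the nodes of positive mass whose in-neighborhood has mass at most θ. For $e\in B$, let $n(e)$ be the mass of its neighbors in $B$, in either direction and including $e$.

Lemma 3 of [14], applied to the underlying undirected graph on $B$, states that $\sum_{e\in B}\mu(e)/n(e)\le a$. Counting edges by their heads gives $\sum_{e\in B}\mu(e)n(e)\le2\theta\mu(B)$. By Cauchy–Schwarz, $\mu(B)\le2a\theta$.

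Now condition on $h_t$, and recall that $P_t\le2\pi_t$. The first claim follows by applying this bound to $H$.

For the second claim, take the adjacent pairs as nodes, with $e\to e'$ if a member of $e$ sees $e'$. This graph has self-loops and independence number α₂. Let μ be the law of the types of $(u,v)$, restricted to these nodes. Both marginals are $P_t$, so the in-neighborhood of the pair $(u,v)$ has mass at most $4\omega_t(u,v)$. The claim follows.

The fourth claim is proved in the same way on the hidden pairs, with $e\to(x,y)$ if a member of $e$ has an edge to $x$. The third holds because every weak pair has $\omega_t(u,v)\ge\gamma/\delta_2$. ∎

**Lemma 2.** *Suppose $\omega\ge0$, $|X|\le4$, and $\Pr(A,\ \omega\le\theta)\le a\theta$ for all $\theta>0$. Then*
$$\mathbb E[1_A|X|]\le\sqrt{a\log(eT)\,\mathbb E[\omega X^2]}+4/T.$$

*Proof.* We may assume $a>0$. The event $A\cap\{\omega\le1/(aT)\}$ contributes at most $4/T$. On the rest of $A$, use Cauchy–Schwarz and
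$$\mathbb E\big[\omega^{-1}1\{A,\ \omega>1/(aT)\}\big]\le\int_0^{aT}\min\{1,a/s\}\,ds=a\log(eT).\qquad∎$$

For a set $C$ with $P_t(C)>0$, let $\mathrm{med}_{t,C}(g)$ be the smallest median of $g$ under $P_t(\cdot\mid C)$. We write Ent for entropy.

**Lemma 3.** *Fix $j$. There are partitions of $[k]$ for $t=1,\dots,T+1$, the $t$-th determined by $h_t$, with the following properties. Let $C_t$ be the cell containing $i^*$, and let $C_0=[k]$. For every $l\le j$:*

*(a) $\sum_{t\le T}\mathrm{Ent}(C_t\mid C_{t-1},h_t)\le D_j\log(eT)$.*

*(b) For every $g\in F$ and every cell $C$ of positive mass, $P_t(|g-\mathrm{med}_{t,C}(g)|\ge\epsilon_l\mid C)<2/T$.*

*(c) The events $S_{t,l}=\{|g_t(i^*)-\mathrm{med}_{t,C_t}(g_t)|\ge3\epsilon_l\}$ satisfy $\sum_{t\le T}\mathbb E[\omega_t(i^*)1_{S_{t,l}}]\le d_{\epsilon_l}+6$.*

*Proof.* At time $t$, start from the previous partition. Suppose a cell $C$ of positive mass has a subset $B$ with
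$$P_t(B\mid C)\ge1/T\quad\text{and}\quad d_{\epsilon_l}(B)<d_{\epsilon_l}(C)\ \text{ for some }l\le j.$$
Split $C$ into $B$ and $C\setminus B$, and repeat until no such subset remains. The process terminates because each $B$ is a nonempty proper subset.

(a) A split with $P_t(B\mid C)=w$ has entropy at most $w\log(e/w)\le w\log(eT)$. Given $h_t$ and $i^*\in C$, the action $i^*$ falls in $B$ with probability $w$. When it does, the sum over $l\le j$ of the dimensions of its cell decreases. This happens fewer than $D_j$ times in total. The chain rule for entropy gives (a).

(b) Let $c=\mathrm{med}_{t,C}(g)$. The set $C\cap\{g\le c\}$ has conditional mass at least $1/2\ge1/T$, so it has the same $\epsilon_l$-dimension as $C$. By the definition of the dimension, $C\cap\{g\ge c+\epsilon_l\}$ has smaller dimension. Its conditional mass is therefore less than $1/T$. The lower tail is symmetric.

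(c) Let $V$ be the set of actions revealed in round $t$. The $t$-th summand equals $\Pr(S_{t,l},\ i^*\in V)$. Since $V$ and $i^*$ are independent given $h_t$,
$$\Pr\big(i^*\in V,\ P_t(V\mid C_t)\le4/T\big)\le4/T.$$

Choose $g'\in F$, as a function of $h_{t+1}$, that agrees with $g_t$ on $V$. If $P_t(V\mid C_t)>4/T$, then by (b) some action in $V\cap C_t$ has a reward within $\epsilon_l$ of the medians of both $g_t$ and $g'$. These medians thus differ by less than $2\epsilon_l$.

If in addition $S_{t,l}$ holds and $i^*\in V$, then $i^*$ belongs to one of the two tails of $g'$ described in (b). Both tails have smaller $\epsilon_l$-dimension than $C_t$, and they are determined by $(h_{t+1},C_{t+1})$. If $d_{\epsilon_l}(C_{t+1})=d_{\epsilon_l}(C_t)$, each has mass less than $1/T$ under $P_{t+1}(\cdot\mid C_{t+1})$. Hence the summand is at most
$$6/T+\Pr\big(d_{\epsilon_l}(C_{t+1})<d_{\epsilon_l}(C_t)\big).$$
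The dimension decreases at most $d_{\epsilon_l}$ times. ∎

Apply Lemma 3 separately for $j=0,\dots,J$, and denote the cells of $i^*$ by $C_t^j$. In round $t$, use fresh independent randomness to draw $u_j\sim P_t(\cdot\mid C_t^j)$ for each $j$. Each $u_j$ has law $P_t$ given $h_t$. Also draw $\tilde g_t$ independently from the law of $g_t$ given $h_t$. Define
$$X_{t,j}(g)=\big(|g(u_j)-g(i^*)|-4\epsilon_j\big)_+.$$

**Lemma 4.** $\displaystyle\sum_t\mathbb E\big[X_{t,j}(g_t)+X_{t,j}(\tilde g_t)\big]=O\Big(\sqrt{\alpha T\log T}\sum_{l=0}^j\epsilon_l\sqrt{D_l}\Big).$

*Proof.* Given $(h_t,\tilde g_t)$, Lemma 3(b) applies to both $i^*$ and $u_j$. Thus $\mathbb EX_{t,j}(\tilde g_t)\le8/T$.

For $g_t$, it still applies to $u_j$. Outside an event of probability $2/T$,
$$X_{t,j}(g_t)\le\big(|g_t(i^*)-\mathrm{med}_{t,C_t^j}(g_t)|-3\epsilon_j\big)_+\le\sum_{l=1}^j3\epsilon_l1_{S_{t,l}}.$$
Lemmas 1, 2 and 3(c), with Cauchy–Schwarz over $t$, give
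$$\sum_t\Pr(S_{t,l})\le\sqrt{4\alpha T\log(eT)(d_{\epsilon_l}+6)}+4.\qquad∎$$

*Proof of Theorem 1.* Put $f_t=g_t-\tilde g_t$. A posterior sample earns $\mathbb E\tilde g_t(i^*)$, so the regret is at most $2\gamma T+\sum_t\mathbb Ef_t(i^*)$. Decompose
$$f_t(i^*)=f_t(u_0)+\sum_{j=1}^J\big(f_t(u_j)-f_t(u_{j-1})\big)+\big(f_t(i^*)-f_t(u_J)\big).\tag{3}$$
The last term is at most $8\epsilon_J+X_{t,J}(g_t)+X_{t,J}(\tilde g_t)$.

Fix $j\ge1$. Let $Y_t=(C_t^j,C_t^{j-1})$ and $I_t=I(Y_t;h_{t+1}\mid h_t)$. We have
$$I_t\le\mathrm{Ent}(Y_{t-1}\mid h_t)-\mathrm{Ent}(Y_t\mid h_{t+1})+\mathrm{Ent}(Y_t\mid Y_{t-1},h_t).$$
Telescoping and Lemma 3(a) give $\sum_tI_t\le2D_j\log(eT)$.

For a function ψ on $F$, write
$$\Delta[\psi]=\mathbb E[\psi(g_t)\mid h_t,Y_t]-\mathbb E[\psi(g_t)\mid h_t].$$
Let $K_t(i)$ be the relative entropy of the law of the rewards revealed by $i$ given $(h_t,Y_t)$, with respect to their law given $h_t$. Put $K_t=\sum_i\pi_t(i)K_t(i)$, so that $\mathbb EK_t\le I_t$.

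Suppose $|\psi|\le c$ and ψ depends only on $g(u)$ and $g(v)$. Applying Pinsker's inequality to each action that reveals both gives
$$\omega_t(u,v)\,\Delta[\psi]^2\le2c^2K_t.\tag{4}$$
This includes the case $u=v$.

Take $(u,v)=(u_j,u_{j-1})$. This pair is independent of $g_t$ given $(h_t,Y_t)$. The $j$-th link in (3) therefore has expectation $\mathbb E\,\Delta[g(u)-g(v)]$, where $u,v$ are held fixed inside Δ. We split this expectation according to whether $(u,v)$ is adjacent, weak or hidden. Each part can be bounded in one of two ways.

*Joint observation.* Let $\psi(g)$ be $g(u)-g(v)$ clipped to $[-12\epsilon_j,12\epsilon_j]$. The clipping error is at most $X_{t,j}(g)+X_{t,j-1}(g)$. By (4), Lemmas 1 and 2, and Cauchy–Schwarz over $t$, the clipped terms sum to
$$O\big(\epsilon_j\log T\sqrt{aD_jT}+1\big).$$
Here $a=\alpha_2$ for adjacent pairs and $a=\delta_2/\gamma$ for weak pairs.

*Separate observation.* Bound the link by $|\Delta[g(u)]|+|\Delta[g(v)]|$, and use (4) for single actions with $c=1$. Applying Lemmas 1 and 2 to both $(u,v)$ and $(v,u)$ gives a total of
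$$O\big(\log T\sqrt{aD_jT}+1\big).$$
Here $a=\kappa_2$ for hidden pairs, and $a=\alpha$ for pairs of any kind.

Use the first bound for adjacent pairs, the second for hidden pairs, and the better of the two for weak pairs. The term $f_t(u_0)$ is handled by separate observation with $Y_t=C_t^0$, and contributes $O(\log T\sqrt{\alpha D_0T})$.

By Lemma 4 and $J\le\log_2T$, all the terms $X_{t,j}$ together contribute
$$O\Big(\log^{3/2}T\sum_{l\le J}\epsilon_l\sqrt{\alpha D_lT}\Big).$$
Since $\alpha\le\alpha_2$, the theorem follows. ∎

### A.2 Proof of Theorem 2

We have $D_j=O_p(\epsilon_j^{-p})$. For $p\ge2$, let ε be the largest of the three terms inside the brackets in (1). If $\epsilon\ge1$, the claim is trivial.

Otherwise take $\gamma=\epsilon/2$ and $J=\lfloor\log_2(1/\epsilon)\rfloor$. Each summand in Theorem 1 is at most a constant times
$$\epsilon^{1-p/2}\sqrt{\alpha_2T}+\epsilon^{(1-p)/2}\sqrt{\delta_2T}+\epsilon^{-p/2}\sqrt{\kappa_2T}\le3\epsilon T.$$

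For $p<2$, the three rows use the following parameters.

- If all pairs are adjacent, take $\gamma=0$ and $J=\lfloor\log_2T\rfloor$. Each summand is $O(\sqrt T)$.
- If some pair is weak and none is hidden, take the same $J$ and $\gamma=T^{-2/(p+4)}/2$. We have $\min\{\epsilon_j/\sqrt\gamma,1\}\,\epsilon_j^{-p/2}\le\gamma^{-p/4}$. Both $\gamma T$ and $\gamma^{-p/4}\sqrt T$ are $O(T^{(p+2)/(p+4)})$.
- If some pair is hidden, take $\gamma=0$ and $\epsilon_J\asymp T^{-1/(p+2)}$, and bound the minimum by √α. ∎

### A.3 Proof of Theorem 3

We recall the standard lower bound for symmetric classes (cf. [15]):
$$R_{\rm full}(F,T)\ge\tfrac\epsilon4\sqrt{T\min\{d_\epsilon,T\}}.\tag{5}$$
To verify it, let $d=\min\{d_\epsilon,T\}\ge1$ and use $d$ blocks of length $n=\lfloor T/d\rfloor$. In each block, choose $g,s$ witnessing the dimension of the surviving set of actions, and play $\pm g$ with independent uniform signs. Keep the upper set if the sum Σ of the signs is nonnegative, and the lower set otherwise. Use random signs in any leftover rounds as well.

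The learner earns zero in expectation. A surviving action earns at least $(s+\epsilon/2)\Sigma+\epsilon|\Sigma|/2$ in each block. Since $\mathbb E|\Sigma|\ge\sqrt{n/2}$ and $n\ge T/(2d)$, inequality (5) follows.

If $d_{\epsilon_0}>T$, then $R_{\rm full}\ge T/4$ and the theorem is trivial. Otherwise let $J\le\log_2T$ be the largest integer with $d_{\epsilon_J}\le T$. By (5), for $j\le J$,
$$\epsilon_JT\le2+8R_{\rm full},\qquad\epsilon_j\sqrt{D_jT}\le\epsilon_j\sqrt T+4\sqrt{j+1}\,R_{\rm full}.$$
Substitute these into Theorem 1 with $\gamma=0$. ∎

### A.4 Proof of Theorem 4

The construction takes a list of pairs $(x_a,y_a)$, $a\in[n]$, with $n\le q$. Its other parameters are integers $r\ge2$ and $m\ge8$, and a bias $b\in(0,1]$.

**Actions and graphs.** Identify the rounds with distinct elements of a field of characteristic two and size at most $2T$. For a polynomial φ of degree less than $m$, let $\sigma_t(\varphi)\in\{\pm1\}$ encode the first bit of $\varphi(t)$. For uniform φ, any $m$ or fewer of these signs are independent and uniform.

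The *regular* actions are the pairs $(a,\varphi)$, and those with the same $a$ form a *block*. In round $t$, the action $(a,\varphi)$ has type $x_a$ if $\sigma_t(\varphi)=1$, and type $y_a$ otherwise. We also add one *dummy* action of each type. This fixes the whole graph sequence.

**Rewards.** Dummy actions always earn $-1$. Regular actions earn
$$g_t(a,\varphi)=\frac{U_{t,a}}r+\frac{B_{t,a}}{2r}\,1\{\sigma_t(\varphi)=1\}.$$
All the variables $U_{t,a}$ and $B_{t,a}\in\{\pm1\}$ are independent, and
$$\Pr(U_{t,a}=u)=\nu(u)=\tfrac2r\sin^2(\pi u/r),\qquad u=1,\dots,r-1.$$
Put $\nu(0)=\nu(r)=0$.

Under the *null* adversary, with expectation $\mathbb E_0$, every $B_{t,a}$ is uniform. Under the adversary $(a,\varphi)$, the variable $B_{t,a}$ has mean $b\sigma_t(\varphi)$, and the other blocks are unchanged.

Let $F$ be the finite class of all reward functions that can occur. Rewards within a block differ by at most $1/(2r)$, and all dummy actions have equal rewards. Hence
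$$d_\epsilon\le\log_2(2T)\ \text{ for }\epsilon>\tfrac1{2r},\qquad d_\epsilon\le(m+1)\log_2(2T)\ \text{ for all }\epsilon.\tag{6}$$

Let $M_a$ count the rounds in which the type played sees $(x_a,y_a)$. Let $N_a$ count those in which it has an edge to $x_a$. Put
$$W=\frac{b^2}n\sum_a\mathbb E_0\big[M_a+10N_a/r^2\big].$$

**Lemma 5.** *If $W\le m/100$, the learner has regret at least $bT/(8r)$ against some adversary $(a,\varphi)$.*

*Proof.* Fix $a$. Let $Z_s$ be $b$ times the null conditional mean of $B_{s,a}$, given the observations through round $s$. The likelihood ratio of the first $t-1$ rounds, under $(a,\varphi)$ relative to the null, is
$$\Lambda_\varphi=\prod_{s<t}\big(1+\sigma_s(\varphi)Z_s\big).$$

Given the past and $i_s$, the variable $Z_s$ has null mean zero. Its second moment is at most $w_s$, where:

- $w_s=b^2$ if both $x_a$ and $y_a$ are observed;
- $w_s=10b^2/r^2$ if $x_a$ is observed and $y_a$ is not;
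- $w_s=0$ if $x_a$ is not observed.

In the middle case the observation is $2U_{s,a}+B_{s,a}$. The second moment of $Z_s/b$ is then
$$\sum_{u=0}^{r-1}\frac{(\nu(u)-\nu(u+1))^2}{2(\nu(u)+\nu(u+1))}\le\sum_{u=0}^{r-1}\big(\sqrt{\nu(u)}-\sqrt{\nu(u+1)}\big)^2=4\sin^2\frac\pi{2r}\le\frac{10}{r^2}.$$

Let $A=\{\sum_{s<t}w_s\le m/10\}$. By Markov's inequality, the average over $a$ of $\Pr_0(A^c)$ is at most $1/10$. Define $\bar Z_s=Z_s1\{w_1+\dots+w_s\le m/10\}$, which equals $Z_s$ on $A$ for $s<t$. Expand
$$\prod_{s<t}\big(1+\lambda\sigma_s(\varphi)\bar Z_s\big)=\sum_{d\ge0}\lambda^de_d(\varphi).$$

For complex λ with $|\lambda|=2$, the squared modulus of each factor has conditional mean $1+4\mathbb E_0[\bar Z_s^2\mid\text{past},i_s]$. These conditional second moments sum to at most $m/10$ on every path. The exponential supermartingale bound therefore shows that the product has mean squared modulus at most $e^{0.4m}$. Averaging over the circle and using Parseval's identity gives
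$$\mathbb E_0|e_d(\varphi)|\le2^{-d}e^{0.2m}.$$

Now let φ be uniform. Independence of the signs gives $\mathbb E_\varphi e_d(\varphi)=0$ for $1\le d<m$, and $\mathbb E_\varphi[\sigma_t(\varphi)e_d(\varphi)]=0$ for $0\le d<m$. Thus both
$$\mathbb E_0\big[1_A|\mathbb E_\varphi\Lambda_\varphi-1|\big]\quad\text{and}\quad\mathbb E_0\big[1_A|\mathbb E_\varphi\sigma_t(\varphi)\Lambda_\varphi|\big]$$
are at most $2^{1-m}e^{0.2m}\le1/20$.

The first bound shows that $A^c$ has probability at most $\Pr_0(A^c)+1/20$ under the mixture over φ. Let $E_t$ be the event that $i_t=(a,\varphi')$ for some $\varphi'$ with $\sigma_t(\varphi')=1$. By the second bound, under the same mixture,
$$\mathbb E[\sigma_t(\varphi)1_{E_t}]\le\Pr\nolimits_0(A^c)+1/10.$$

Averaging over $a$, the learner's expected reward in round $t$ is at most $\frac12+\frac b{2r}\cdot\frac15$. The action $(a,\varphi)$ earns $\frac12+\frac b{2r}\cdot\frac12$ on average. The difference exceeds $b/(8r)$. ∎

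The definitions of α₂ and κ₂ supply lists of pairs directly. For δ₂ we use the following lemma, in which $\ell=\lceil\log_2(2q)\rceil$.

**Lemma 6.** *If $\delta_2>0$, there is a list of $n$ weak pairs, with $\delta_2/32\le n\le q$, such that no member of a listed pair sees a listed pair, and every type sees at most ℓ listed pairs.*

*Proof.* If $\delta_2<8$, take one weak pair. Otherwise, duality in (2) gives a distribution on weak pairs under which each type sees the random pair with probability at most $1/\delta_2$. Draw $n_0=\lfloor\delta_2/8\rfloor$ pairs independently from it.

Call $(a,a')$ a conflict if a member of pair $a'$ sees pair $a$. This is impossible for $a=a'$. The expected number of conflicts is at most $2n_0^2/\delta_2\le n_0/4$, so with probability at least $1/2$ there are fewer than $n_0/2$. The probability that some type sees ℓ of the pairs is at most $q8^{-\ell}\le1/8$.

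Choose an outcome with fewer than $n_0/2$ conflicts and no such type, and delete one pair from each conflict. At least $n_0/2\ge\delta_2/32$ pairs remain. ∎

*Proof of Theorem 4.* Set $m=2000\,\ell\lceil r^p\rceil$, and suppose that a learner has worst-case regret less than $bT/(8r)$. Under the null, every regular action has mean reward $1/2$. The expected number of dummy plays is therefore at most $bT/r$.

We bound $W$ in each of the following cases. In the first three, $b=1$, and $T\ge q^{p+3}$ ensures that $r\ge\max\{n,2\}$.

1. *Adjacent pairs.* Use a list attaining $n=\alpha_2$, and $r=\lceil(T/n)^{1/p}\rceil$. A regular play sees only its own pair, if any. So $W\le T/n+T/r+10T/r^2\le12r^p$.
2. *Weak pairs.* Use the list of Lemma 6, and $r=\lceil(T/n)^{1/(p+1)}\rceil$. Only dummy plays see listed pairs. So $W\le\ell T/(nr)+10T/r^2\le11\ell r^p$.
3. *Hidden pairs.* Use a list attaining $n=\kappa_2$, and $r=\lceil(T/n)^{1/(p+2)}\rceil$. Here $M_a=0$, and a regular play outside block $a$ does not observe $x_a$. So $W\le10(T/n+T/r)/r^2\le20r^p$.
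4. *One weak pair.* Use $r=\lceil T^{1/(p+4)}\rceil$ and $b=1/r$. Then $W\le11T/r^4\le11r^p$.
5. *One pair $(x,x)$.* Use $r=2$ and $b=T^{-1/2}$. Then $W\le4$.

In every case $W\le m/100$, which contradicts Lemma 5. Hence $R(H,F,T)\ge bT/(8r)$.

By (6), $d_\epsilon\le L\epsilon^{-p}$ for all ε, for some $1\le L=O_p(\log^2T)$. Multiplying the rewards by $L^{-1/p}$ gives a class with $d_\epsilon\le\epsilon^{-p}$, and multiplies the regret by the same factor.

For $p\ge2$, cases 1–3 give each nonzero term of (1), and the largest term is at least a third of the sum. For $p<2$, cases 5, 4 and 3 give the three rows of the table. ∎
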